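Claude

*Autonomous unpublished manuscript*

SHORT COMMUNICATION

# AN ELEMENTARY PROOF OF WELLNER'S GLIVENKO–CANTELLI THEOREM

Wellner proved that, for independent random variables in a separable metric space whose average laws form a tight sequence, the Prohorov and bounded-Lipschitz distances between the empirical measure and the average law tend to zero almost surely. We obtain both conclusions from one inequality for step functions and the strong law for independent events. Separately, we give a necessary and sufficient condition for this convergence when the variables are independent but tightness is not assumed.

AMS Subj. Class.: 60F15, 60B10

Keywords: empirical measure, Prohorov metric, bounded-Lipschitz metric, strong law

## 1. The theorem

Throughout, $X_1,X_2,\ldots$ are independent random elements of a separable metric space $(S,d)$, and $P_i$ is the law of $X_i$. The empirical and average measures are

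$$\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \bar P_n=\frac1n\sum_{i=1}^nP_i .$$

Write $Pf=\int f\,dP$ and $A^\varepsilon=\{x:d(x,A)<\varepsilon\}$, and let $\|f\|_{\rm BL}$ be the sum of $\sup|f|$ and the Lipschitz constant of $f$. The Prohorov and bounded-Lipschitz distances between the two measures are

$$\rho_n=\inf\{\varepsilon>0:\ \mathbb P_n(A)\le \bar P_n(A^\varepsilon)+\varepsilon\ \text{ for every Borel set }A\},$$

$$\beta_n=\sup\{|\mathbb P_nf-\bar P_nf|:\ \|f\|_{\rm BL}\le1\}.$$

For identically distributed variables, their almost sure convergence to zero goes back to Fortet and Mourier [8] and Varadarajan [12]. Wellner [13] showed that it is enough for $\{\bar P_n\}$ to be tight.

The proof below rounds each test function upward on a finite partition. Its only probabilistic input is that, for each fixed Borel set $C$,

$$\mathbb P_n(C)-\bar P_n(C)\to0\quad\text{a.s.}\tag{1}$$

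Cantelli's argument for (1) is brief. The left side is an average of $n$ independent centered variables bounded by 1, so its fourth moment is at most $3/n^2$. Its fourth powers are therefore summable a.s.

**Theorem 1** (Wellner). *If $\{\bar P_n\}_{n\ge1}$ is tight, then $\rho_n\to0$ and $\beta_n\to0$ almost surely.*

**Proof.** Fix $\varepsilon>0$ and a compact set whose complement $C_0$ satisfies $\bar P_n(C_0)\le\varepsilon$ for all $n$. Partition the compact set into Borel sets $C_1,\ldots,C_m$ of diameter less than $\varepsilon$. By (1),

$$D_n=\sum_{j=0}^m|\mathbb P_n(C_j)-\bar P_n(C_j)|\to0\quad\text{a.s.}$$

For a Borel function $f$ with $|f|\le1$, let $f^*$ be the step function equal to $\sup_{C_j}f$ on $C_j$, $0\le j\le m$. Then

$$\mathbb P_nf\le\mathbb P_nf^*\le\bar P_nf^*+D_n.\tag{2}$$

If $f=1_A$, then $f^*\le1_{A^\varepsilon}+1_{C_0}$. If $\|f\|_{\rm BL}\le1$, then $f^*\le f+\varepsilon+2\cdot1_{C_0}$, and likewise for $-f$. Substituting these bounds in (2) gives, respectively,

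$$\rho_n\le\varepsilon+D_n,\qquad \beta_n\le3\varepsilon+D_n .$$

Let $n\to\infty$, and then let $\varepsilon$ run through $1,\frac12,\frac13,\ldots$. ∎

Because the rounding is upward, the error $f^*-f$ is integrated only against $\bar P_n$, which the hypothesis controls. Because the test functions need not be continuous, the same inequality serves both metrics. This removes four steps of the proof in [13]:

- the Arzelà–Ascoli theorem;
- the extension of approximations from a compact set to a neighborhood of it;
- the Lipschitz cutoff that bounds the empirical mass outside that neighborhood;
- the theorem comparing the two metrics.

Theorem 1 can also be reached by combining Varadarajan's method with a subsequence argument like that of Davydov and Rotar [4, §1.2.1]. That route needs a countable convergence-determining class, Prohorov's compactness theorem and the metrization of weak convergence. None of these is used above.

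The devices in our proof are classical, and only their arrangement is claimed here. Partitions into small sets occur in Billingsley and Topsøe [2], and the union of the cells meeting $A$ is used for the Prohorov metric in [1, §6]. The function $f^*$ is an upper bracket in the sense of Blum [3] and DeHardt [5]. The closest work is Dudley [6], who used such partitions to estimate $\mathbf E\rho_n$ and $\mathbf E\beta_n$ for identically distributed variables. Gwiazda and Ryszewska [9] use coverings to get estimates in mean for weighted, non-identically distributed variables in $\mathbb R^d$ under a moment condition.

## 2. Remarks and examples

Nothing in this section is needed for Theorem 1. Wellner [13, §2] observed that tightness is not necessary, and suggested that an exact condition would involve degeneracy of the $P_i$ at infinity. Rounding on a partition that depends on $n$ leads to such a condition. With $B(x,\varepsilon)$ the open ball, put

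$$w(x)=1+n\bar P_n(B(x,\varepsilon)),\qquad q_n(\varepsilon)=\frac1n\sum_{i=1}^n\int\frac{1-P_i(B(x,\varepsilon))}{w(x)}\,P_i(dx).$$

The integrand is small if $P_i$ is concentrated near $x$, or if many observations are expected near $x$. We have not seen the following criterion elsewhere. Its proof uses symmetrization and a shattering argument in the manner of Vapnik and Chervonenkis [11].

**Theorem 2.** *For independent random elements of a separable metric space, the following are equivalent:*

(a) *$\rho_n\to0$ a.s.;*

(b) *$\beta_n\to0$ a.s.;*

(c) *$q_n(\varepsilon)\to0$ for every $\varepsilon>0$.*

**Proof.** For any two sequences of laws on $S$, the Prohorov distance tends to zero exactly when the bounded-Lipschitz distance does [7, Th. 11.7.1]. Thus (a) and (b) are equivalent.

The variable $\beta_n$ is a continuous function of $X_1,\ldots,X_n$, and changes by at most $2/n$ when one argument is changed. The bounded differences inequality [10] therefore gives $\mathbf P(|\beta_n-\mathbf E\beta_n|\ge t)\le2e^{-nt^2/2}$, so $\beta_n-\mathbf E\beta_n\to0$ a.s. Let $(X_i')$ be an independent copy of $(X_i)$, and set

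$$b_n=\frac1n\,\mathbf E\sup_{\|f\|_{\rm BL}\le1}\sum_{i=1}^n\bigl(f(X_i)-f(X_i')\bigr).$$

Jensen's inequality and the triangle inequality give $\mathbf E\beta_n\le b_n\le2\mathbf E\beta_n$. Hence (b) is equivalent to $b_n\to0$.

Fix $n$ and $\varepsilon$, and let $F=\{i\le n:d(X_i,X_i')\ge\varepsilon\}$. Then

$$nq_n(\varepsilon)=\mathbf E\sum_{i\in F}\frac1{w(X_i)}.\tag{3}$$

*(c) implies (b).* Let $M>0$ and $H=\{w>M+1\}$, an open set. Points of $H$ at mutual distances at least $2\varepsilon$ are centers of disjoint balls of $\bar P_n$-mass exceeding $M/n$. Taking a maximal family of such points, we can partition $H$ into $m\le n/M$ Borel sets $C_j$ of diameter at most $4\varepsilon$. Let $G=\{i\in F:X_i,X_i'\in H\}$. By (3) and symmetry,

$$\mathbf E|F\setminus G|\le2(M+1)\,nq_n(\varepsilon).$$

For $\|f\|_{\rm BL}\le1$, define $f^*$ on $H$ by rounding upward on these cells. The difference $f(X_i)-f(X_i')$ is at most $\varepsilon$ for $i\notin F$, at most 2 for $i\in F\setminus G$, and at most $f^*(X_i)-f^*(X_i')+4\varepsilon$ for $i\in G$. Consequently

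$$nb_n\le4\varepsilon n+2\,\mathbf E|F\setminus G|+\sum_{j=1}^m\mathbf E|Z_j|,\qquad Z_j=\sum_{i\in G}\bigl(1_{C_j}(X_i)-1_{C_j}(X_i')\bigr).$$

The event $\{i\in G\}$ depends only on the pair $(X_i,X_i')$ and is symmetric in its two entries. So $Z_j$ is a sum of $n$ independent centered variables, and $\mathbf EZ_j^2\le2n\bar P_n(C_j)$. The Cauchy–Schwarz inequality gives $\sum_j\mathbf E|Z_j|\le\sqrt{2nm}$, and therefore

$$b_n\le4\varepsilon+4(M+1)q_n(\varepsilon)+\sqrt{2/M}.$$

Let $n\to\infty$, then $M\to\infty$ and $\varepsilon\to0$.

*(b) implies (c).* Put $r=\varepsilon/4$. Choose a maximal $I\subset F$ such that $d(X_i,X_j)\ge2r$ for distinct $i,j\in I$. (For measurability, always choose the first admissible subset of $\{1,\ldots,n\}$ in some fixed order.) By maximality, $F$ splits into $|I|$ classes, within each of which the observations are less than $\varepsilon$ apart. With $N_i=|\{j\le n:d(X_i,X_j)<\varepsilon\}|$, it follows that $\sum_{i\in F}1/N_i\le|I|$. Since $\mathbf E(N_i\mid X_i,X_i')\le w(X_i)$, Jensen's inequality and (3) yield

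$$nq_n(\varepsilon)\le\mathbf E|I|.\tag{4}$$

The balls $B(X_j,r)$, $j\in I$, are disjoint. For $i\in I$, the point $X_i'$ lies in at most one of them, and not in $B(X_i,r)$. Mark the balls independently with probability $\frac12$, and retain $i$ if its ball is marked and $X_i'$ lies in no marked ball. Each $i\in I$ is retained with probability at least $\frac14$. Hence we can choose $J\subset I$, as a function of the two samples, with

$$|J|\ge|I|/4,\qquad d(X_i',X_j)\ge r\quad\text{for all }i,j\in J.$$

Let $s_1,\ldots,s_n$ be independent fair signs, independent of both samples, and put

$$h(x)=\sum_{j\in J}s_j\max\{0,\,r-d(x,X_j)\}.$$

At each point at most one summand is nonzero, so $\|h\|_{\rm BL}\le r+2$. The term $s_i(h(X_i)-h(X_i'))$ equals $r$ if $i\in J$. If $i\notin J$, it has mean zero given the samples, because $h$ does not involve $s_i$. Thus

$$r\,\mathbf E|J|=\mathbf E\sum_{i=1}^ns_i\bigl(h(X_i)-h(X_i')\bigr)\le(r+2)\,nb_n .$$

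The last step holds because exchanging $X_i$ and $X_i'$ whenever $s_i=-1$ preserves the joint law of the samples. Combining this with (4) gives

$$q_n(\varepsilon)\le(4+32/\varepsilon)\,b_n,\tag{5}$$

and (c) follows. ∎

The first three examples below account for those of [13]. In the fourth, convergence holds although the averages are not tight and the laws do not become degenerate.

**Example 1.** If $S$ is totally bounded, the proof of Theorem 1 applies with $C_0=\emptyset$. Both distances tend to zero a.s., whatever the laws $P_i$.

**Example 2.** If every $P_i$ is a point mass, then $q_n(\varepsilon)=0$ for all $n$ and $\varepsilon$.

**Example 3.** Let $X_i$ be uniform on $(2i-2,2i-1)\subset\mathbb R$, and take $\varepsilon=\frac14$. The numerator in $q_n$ is at least $\frac12$ and $w\le\frac32$, so $q_n(\frac14)\ge\frac13$. By (5), $\mathbf E\beta_n$ is bounded away from zero, and hence $\liminf\beta_n>0$ a.s.

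**Example 4.** Let $X_i$ be uniform on $(2k,2k+1)$, where $k=\lfloor\sqrt i\rfloor$. Suppose that $n_k$ of the first $n$ variables use the $k$th interval. Then $w\ge n_k\min(\varepsilon,1)$ on that interval, and at most $\sqrt n$ intervals are used. Thus $q_n(\varepsilon)\le n^{-1/2}/\min(\varepsilon,1)$, and both distances tend to zero a.s.
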